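\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The capacity region of less noisy broadcast channels with two degraded chains of receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete memoryless broadcast channels whose $k$ receivers lie in a less noisy sequence. We prove that superposition coding is optimal, for every $k$, whenever the receivers can be split into two degraded chains. The converse rests on a two-sided information inequality, and it extends to a class that strictly contains the interleavable channels of Nair and Wang. Two chains is the exact limit: with three chains and four receivers, no algorithm approximates the capacity region. We also settle every assumption of degradedness between consecutive receivers. Superposition coding is optimal if all but at most one of the first $k-2$ consecutive pairs are degraded, and under every other such assumption the capacity region is uncomputable. The negative results allow arbitrary finite alphabets and use the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
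\end{abstract}

\section{Introduction}

A sender wishes to deliver independent uniform messages $M_1,\dots,M_k$, at rates $R_1,\dots,R_k$, to the receivers $Y_1,\dots,Y_k$ of a discrete memoryless broadcast channel with input $X$. The capacity region is the closure of the set of rate tuples at which the average probability of error can be made to vanish. It depends only on the marginal channels $p(y_l|x)$. For $\lambda\in[0,\infty)^k$ we write $\mathcal C_\lambda$ for the maximum of $\sum_l\lambda_lR_l$ over this region. Logarithms are natural.

\begin{definition}
$Y$ is \emph{less noisy} than $Z$ \cite{km}, written $Y\succeq Z$, if $I(U;Y)\ge I(U;Z)$ whenever $U\to X\to(Y,Z)$. We write $Y\rhd Z$ for the stronger property that $Z$ is a stochastically degraded version of $Y$.
\end{definition}

\begin{definition}
A broadcast channel is \emph{less noisy} if $Y_1\succeq\dots\succeq Y_k$. A \emph{degraded chain} in it is a subsequence $Y_{l_1}\rhd Y_{l_2}\rhd\cdots$ with $l_1<l_2<\cdots$. The indices need not be consecutive.
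\end{definition}

The \emph{superposition region} $\Rc$ consists of the nonnegative rate tuples with
\begin{equation}\label{eq:sup}
R_l\le I(U_l;Y_l|U_{l+1}),\qquad 1\le l\le k,
\end{equation}
for some Markov chain $U_k\to\dots\to U_2\to X\to(Y_1,\dots,Y_k)$, where $U_1=X$ and $U_{k+1}=\emptyset$. It is the capacity region of a less noisy channel when the receivers form one degraded chain \cite{ber,gal}, when $k=2$ \cite{km}, and when $k=3$ \cite{nw}. The last result is due to Nair and Wang. They also treated \emph{interleavable} channels, for which there are virtual receivers $V_1\rhd\dots\rhd V_{k-1}$ with $Y_l\succeq V_l\succeq Y_{l+1}$. They observed that this condition can fail even when $Y_1\rhd Y_2$ and $Y_3\rhd Y_4$, and they left the case $k\ge4$ open.

We ask how much degradedness is needed. The auxiliaries in \cite{nw} contain past outputs only, so all of these outputs must come from one degraded chain. We show that the future can carry a second chain (Lemma~\ref{le:two}). This gives the capacity region for two chains, merged in any order (Theorem~\ref{th:two}), and for a larger class (Theorem~\ref{th:double}). We then show that no method can handle three chains (Theorem~\ref{th:unc}). Together these results classify all assumptions of degradedness between consecutive receivers (Theorem~\ref{th:dich}).

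Conditioning on the past of one receiver and the future of another is classical \cite{ck}, and it has been combined with auxiliary receivers in \cite{gn}. Undecidability or uncomputability has been shown for network coding \cite{li}, for quantum capacity \cite{qc} and for Gaussian networks \cite{gnet}. For unordered two-receiver broadcast channels, Marton's region is not optimal \cite{hll}, and there is a single-letter formula with unbounded auxiliary alphabets \cite{ss}. Our negative results do not exclude formulas of that kind.

\section{Less noisy broadcast channel with two degraded chains}

Our main capacity result is as follows.

\begin{theorem}\label{th:two}
If the receivers of a $k$-receiver less noisy broadcast channel can be partitioned into two degraded chains, then its capacity region is $\Rc$. It suffices to take $|\mathcal U_l|\le(|\mathcal X|+k)^{k-l+1}$.
\end{theorem}

\subsection{Achievability}

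Superposition coding with successive decoding achieves $\Rc$ on every less noisy channel \cite{nw}. The cardinality bound follows by applying Carath\'eodory's theorem to $U_l$ given each value of $U_{l+1}$, as in \cite{ek}. Thus $\Rc$ is compact, and it is convex by time sharing.

We need one further property. Replacing $U_l$ by $U_{l+1}$ turns the bounds $(r_{l-1},r_l)$ in \eqref{eq:sup} into at least $(r_{l-1}+r_l,0)$, because $Y_{l-1}\succeq Y_l$. By convexity, any part of the $l$-th rate can be passed to receiver $l-1$ without leaving $\Rc$. Passing on the surplus for $l=k,k-1,\dots,2$, we see that $\Rc$ contains every nonnegative tuple with
\begin{equation}\label{eq:tail}
\sum_{l\ge j}R_l\le\sum_{l\ge j}I(U_l;Y_l|U_{l+1}),\qquad 1\le j\le k.
\end{equation}

\subsection{Converse}

For a channel $Y$ and a random variable $M$ with $M\to X^n\to Y^n$, write $J_Y(M)=I(X^n;Y^n|M)$. We abbreviate $J_{Y_l}$ to $J_l$.

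\begin{definition}
A pair of channels $(A,B)$ \emph{brackets} $(Y,Z)$ if $Y\succeq A\succeq Z$ and at least one of the following holds:
\begin{enumerate}
\item[(a)] $B$ is constant;
\item[(b)] $Y\rhd Z$ and $Z\succeq B$;
\item[(c)] $A$ is one of $Y,Z$, and $B$ is a degraded version of the other.
\end{enumerate}
\end{definition}

\begin{lemma}\label{le:two}
Suppose that $(A,B)$ or $(B,A)$ brackets $(Y,Z)$. Let $M$ be independent of all outputs given $X^n$, and put $T_i=(M,A^{i-1},B_{i+1}^n)$. Then
\begin{enumerate}
\item $J_Y(M)-J_Z(M)\le\sum_i\big[I(X_i;Y_i|T_i)-I(X_i;Z_i|T_i)\big]$,
\item $J_Z(M)\ge\sum_iI(X_i;Z_i|T_i)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By reversing time we may assume that $(A,B)$ brackets $(Y,Z)$. We use the flipping step of \cite{nw}: if $V\succeq V'$ and $(G,T)\to X_j\to(V_j,V_j')$, then
\begin{equation}\label{eq:flip}
H(G|T,V_j)\le H(G|T,V_j').
\end{equation}
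This is the definition of $\succeq$, applied given each value of $T$. Since $A\succeq Z$, flipping the coordinates $j<i$ one at a time gives
\[
J_Z(M)=\sum_iI(X_i;Z_i|M,Z^{i-1})\ge\sum_iI(X_i;Z_i|M,A^{i-1})\ge\sum_iI(X_i;Z_i|T_i),
\]
which is Part 2. In case (a), flipping also gives $J_Y(M)\le\sum_iI(X_i;Y_i|M,A^{i-1})$, and Part 1 follows. This case is the argument of \cite{nw}.

For the other cases put $\Delta_i(T)=I(X_i;Y_i|T)-I(X_i;Z_i|T)$. Telescoping $I(X^n;Y^i,Z_{i+1}^n|M)$ over $i$, and doing the same in reversed time, gives the familiar identity
\begin{equation}\label{eq:hyb}
J_Y(M)-J_Z(M)=\sum_i\Delta_i(M,Y^{i-1},Z_{i+1}^n)=\sum_i\Delta_i(M,Z^{i-1},Y_{i+1}^n).
\end{equation}

In case (b), couple the outputs so that $X_i\to Y_i\to Z_i$. Then $\Delta_i(T)=H(Y_i|Z_i,T)-H(Y_i|Z_i,X_i)$. This depends on $T$ through a single conditional entropy, to which \eqref{eq:flip} applies. We may therefore flip $Y^{i-1}$ to $A^{i-1}$ and $Z_{i+1}^n$ to $B_{i+1}^n$ in the first sum of \eqref{eq:hyb} without decreasing it.

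In case (c), $T_i$ is a degraded version of the conditioning variable $T$ in one of the two sums. Hence $\Delta_i(T_i)-\Delta_i(T)=I(T;Y_i|T_i)-I(T;Z_i|T_i)\ge0$.
\end{IEEEproof}

We now identify the auxiliaries. For $2\le l\le k$, let $A_l$ be the first of $Y_{l-1},\dots,Y_k$ that belongs to the first chain, or a constant if there is none. Define $B_l$ in the same way from the second chain. Then
\begin{equation}\label{eq:dbl}
A_2\rhd\dots\rhd A_k,\qquad B_2\rhd\dots\rhd B_k,\qquad (A_l,B_l)\text{ or }(B_l,A_l)\text{ brackets }(Y_{l-1},Y_l).
\end{equation}
Indeed, (b) holds if $Y_{l-1}$ and $Y_l$ lie in the same chain, and (c) holds if they do not.

Given a code, generate the two sequences in \eqref{eq:dbl} by successive degradation, independently given the input. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $X=X_Q$, $M_l^k=(M_l,\dots,M_k)$ and
\[
U_l=\big(Q,\,M_l^k,\,A_{l,1}^{Q-1},\,B_{l,Q+1}^n\big),\qquad 2\le l\le k.
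\]
Each $U_{l+1}$ is obtained from $U_l$ using fresh randomness, so $U_k\to\dots\to U_2\to X$ is a Markov chain. For every $j$,
\begin{align*}
n\sum_{l\ge j}R_l-o(n)
&\stackrel{(i)}{\le}\sum_{l\ge j}\big[J_l(M_{l+1}^k)-J_l(M_l^k)\big]\\
&=J_k(\emptyset)+\sum_{l>j}\big[J_{l-1}(M_l^k)-J_l(M_l^k)\big]-J_j(M_j^k)\\
&\stackrel{(ii)}{\le}nI(X;Y_k)+n\sum_{l>j}\big[I(X;Y_{l-1}|U_l)-I(X;Y_l|U_l)\big]-nI(X;Y_j|U_j)\\
&=n\sum_{l\ge j}I(U_l;Y_l|U_{l+1}).
\end{align*}
Here $(i)$ is Fano's inequality. Step $(ii)$ uses Part 1 of Lemma~\ref{le:two} for each bracket and Part 2 for the last term, which vanishes when $j=1$. By \eqref{eq:tail} and compactness, every achievable tuple lies in $\Rc$. \hfill$\blacksquare$

\section{The $k$-receiver doubly interleavable broadcast channel}

The converse used only \eqref{eq:dbl}, and there the $A_l$ and $B_l$ need not be actual receivers.

\begin{definition}
A less noisy broadcast channel is \emph{doubly interleavable} if there are virtual receivers $A_2,\dots,A_k$ and $B_2,\dots,B_k$ that satisfy \eqref{eq:dbl}.
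\end{definition}

The following less noisy channels are in this class.
\begin{enumerate}
\item Channels with two degraded chains. These include every less noisy sequence of binary erasure and binary symmetric channels, and the non-interleavable example of \cite{nw}.
\item Interleavable channels: take $A_l=V_{l-1}$ and $B_l$ constant.
\item Channels with $Y_1\rhd\dots\rhd Y_t$ and $Y_{t+1}\rhd\dots\rhd Y_{k-1}$ for some $1\le t\le k-2$. Take $A_l=Y_l$ for $l\le t$, $A_l$ constant for $l>t$, and $B_l=Y_{\max(l-1,t+1)}$. Then $(A_l,B_l)$ satisfies (b) for $l\le t$, and $(B_l,A_l)$ satisfies (a) for $l>t$.
\item Four-receiver channels with $Y_1\rhd Y_4$ and $Y_3\rhd Y_4$. Take $A_2=A_3=Y_2$, $A_4$ constant, and $B_2=B_3=B_4=Y_4$.
\end{enumerate}

\begin{theorem}\label{th:double}
The capacity region of a doubly interleavable broadcast channel is $\Rc$.
\end{theorem}

\begin{IEEEproof}
Achievability is unchanged, and the converse of Theorem~\ref{th:two} applies word for word from \eqref{eq:dbl} onwards.
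\end{IEEEproof}

\section{Less noisy broadcast channel with three degraded chains}

A coordinate has only two sides, so the argument above has no place for a third chain. We now show that the obstacle lies in the problem itself. Say that the capacity region is \emph{uncomputable} on a class of channels if no algorithm, given a member with rational transition probabilities, rational weights $\lambda$ and a rational tolerance, approximates $\mathcal C_\lambda$ within that tolerance. The region $\Rc$ can be approximated by exhaustive search, and so can its $n$-letter version. Hence, for every $n$, such a class contains a channel on which $n$-letter superposition coding is not optimal.

\begin{theorem}\label{th:unc}
From a Turing machine one can compute a broadcast channel with finite alphabets, rational transition probabilities and
\[
Y_1\succeq Y_2\succeq Y_3\rhd Y_4,
\]
together with rational weights $\lambda$ and rationals $a<b$, such that $\mathcal C_\lambda\ge b$ if the machine halts and $\mathcal C_\lambda\le a$ if it does not. In particular, the capacity region is uncomputable on four-receiver less noisy channels with three degraded chains.
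\end{theorem}

Before the proof we derive the classification.

\begin{theorem}\label{th:dich}
Fix $k\ge3$ and $D\subseteq\{1,\dots,k-1\}$. Consider the class of $k$-receiver less noisy channels with $Y_l\rhd Y_{l+1}$ for all $l\in D$. If at most one of $1,\dots,k-2$ is missing from $D$, then every channel in the class has capacity region $\Rc$. Otherwise the capacity region is uncomputable on the class.
\end{theorem}

\begin{IEEEproof}
The first case is Example 3. Suppose that $p<q\le k-2$ are both missing. Take the channel of Theorem~\ref{th:unc}. Put copies of $Y_1$ in positions $1,\dots,p$, copies of $Y_2$ in positions $p+1,\dots,q$, copies of $Y_3$ in positions $q+1,\dots,k-1$, and $Y_4$ in position $k$. The result lies in the class. Giving weight zero to the extra copies leaves $\mathcal C_\lambda$ unchanged.
\end{IEEEproof}

\begin{remark}\label{re:four}
For $k=4$ we can also treat non-consecutive pairs. Each of $Y_1\rhd Y_2$, $Y_2\rhd Y_3$, $Y_1\rhd Y_3$ and $Y_2\rhd Y_4$ alone makes $\Rc$ optimal, by Examples 2 and 3. With Example 4 and Theorem~\ref{th:unc}, this decides every set of pairwise degradedness assumptions except one, namely $Y_1\rhd Y_4$ alone.
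\end{remark}

The rest of this section proves Theorem~\ref{th:unc}. We encode halting in a function of the covariances between different channel uses. We then express this function through mutual informations of Poisson channels, and finally realize that expression as a weighted sum rate.

Fix the machine. The letter $C$ denotes constants that can be computed from the machine alone. They do not depend on $n$, on the input law, or on the small parameters introduced below.

\subsection{A problem about covariances}

Undecidability enters through the following result.

\begin{proposition}[{\cite[Section 7]{bclv}, \cite[Theorem 1.1]{bcv}}]\label{pr:al}
From a Turing machine one can compute a finitely generated free group $F$, a finite set $\Bc\subset F$, a family $\mathcal P$ of subsets of $\Bc$ and a rational $\nu>0$ with the following property. Call a point $x$ of a finite nonempty $F$-set \emph{rejected} if $\{w\in\Bc:wx=x\}\notin\mathcal P$. If the machine halts, there are finite $F$-sets with an arbitrarily small fraction of rejected points. If it does not, this fraction is always at least $\nu$.
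\end{proposition}

In those papers a subgroup test is a distribution on finitely many such rules. We reject a point if it fails any rule of positive probability.

Enlarging $\Bc$ and adjusting $\mathcal P$, we may assume that $\Bc$ contains the identity $\id$, the generators, their inverses, and all suffixes of its words. List the pairs $(u,v)$ with $u,v,uv\in\Bc$. For the pair with number $j=0,1,\dots$, put $g_{3j}=\id$, $g_{3j+1}=u$ and $g_{3j+2}=uv$. This defines $g_a$ for $0\le a<m$, say. In the group $F\times\mathbb Z_m$ put
\[
\gamma_a=(g_a,a),\qquad \gamma_{ab}=\gamma_b^{-1}\gamma_a .
\]
The three indices $a=3j+2$, $b=3j+1$, $b'=3j$ of the pair $(u,v)$ satisfy
\begin{equation}\label{eq:tri}
\gamma_{ab}=(v,1),\qquad\gamma_{bb'}=(u,1),\qquad\gamma_{ab'}=(uv,2).
\end{equation}

Call a nonzero matrix $M\in\{0,1\}^{m\times m}$ \emph{legal} if
\begin{itemize}
\item it has zero diagonal and at most one $1$ in each row;
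\item $M(a,b)$ depends only on $\gamma_{ab}$, so that we may write it as $M[\gamma_{ab}]$;
\item $M[(\id,1)]=1$ implies $\{w\in\Bc:M[(w,1)]=1\}\in\mathcal P$.
\end{itemize}
Let $\val(M)$ be the number of ones in $M$ if $M$ is legal or zero. For every other $0/1$ matrix let $\val(M)=-4m^2$. Put
\[
\omega=m(m-1)-4m^2,\qquad \nu'=\nu\Big/\sum_{w\in\Bc}(1+24|w|).
\]
Below, $\mathbf e_a$ is a unit vector, $c_-$ is the entrywise negative part of a matrix $c$, and $\|\cdot\|$ is the Frobenius norm.

\begin{lemma}\label{le:test}
One can compute finitely many nonnegative rational vectors $u_y$ with $\sigma_y:=\|u_y\|_1\le\frac12$, among them all $\mathbf e_a/4$, and three times continuously differentiable functions $h_y$, zero on $(-\infty,0]$ and constant near $+\infty$, such that
\[
\Fc(c)=\sum_{y,y'}h_y(u_y^Tc\,u_{y'})
\]
has the following properties.
\begin{enumerate}
\item If $M$ is a $0/1$ matrix with at most one $1$ in each row, then $\Fc(M)=\val(M)$, and each $h_y$ is constant near each $u_y^TMu_{y'}$.
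\item If a real matrix $c$ is entrywise within $0.01$ of a $0/1$ matrix $M$, then $\Fc(c)\le\val(M)+C\|c_-\|^2$. For every other $c$, $\Fc(c)\le-4m^2+C\|c_-\|^2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We omit a common factor $1/4$ from the vectors, since it only rescales the arguments of the $h_y$. Take the vectors $\mathbf e_a$, $\mathbf e_a/3$, $\mathbf p=(2^{-a})_a$ and $\mathbf q=(2^{-m(a+3)})_a$. For $0/1$ matrices $M$, the numbers $\mathbf p^TM\mathbf q$ are distinct and smaller than $2^{1-3m}$. For the other vectors $u$, each $\mathbf p^TMu$ is zero or at least $2^{-2m}$. So we can choose $h_{\mathbf p}$ equal to $\val(M)$ near $\mathbf p^TM\mathbf q$ and to zero near all those other numbers.

Let $\Theta$ be the set of entries of the vectors. If $t$ and $t/3$ both lie in $\Theta$, then $t\in\{0,1\}$. For a small $\iota>0$, choose $h_{\mathbf e_a}\le0$ to vanish near $\Theta$ and to equal $-C'$ at all positive points at distance at least $\iota$ from $\Theta$. Let the remaining $h_y$ be zero. This gives Part 1.

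For Part 2, if some term $h_{\mathbf e_a}$ equals $-C'$, then $\Fc(c)\le-4m^2$, provided $C'$ is large. If some entry of $c$ is at most $-\iota$, the term $C\|c_-\|^2$ suffices. In the remaining case, $t$ and $t/3$ are within $\iota$ of $\Theta$ for every entry $t$ of $c$. For small $\iota$, this puts $c$ within $\iota$ of a $0/1$ matrix $M$ and gives $\Fc(c)\le\val(M)$.
\end{IEEEproof}

Let $0<\rho\le0.1$ and $0<\theta\le0.001$. For random vectors $X_1,\dots,X_n\in\{0,1\}^m$ define
\begin{equation}\label{eq:xc}
p_{iy}=\E\,u_y^TX_i,\quad x_{iy}=\frac{p_{iy}}\rho-\sigma_y,\quad c_{ij}=\frac{\Cov(X_i,X_j)}\rho,\quad c_{iy,jy'}=u_y^Tc_{ij}u_{y'}.
\end{equation}
Put $\xi(x,c)=c\min(c,|x+\theta|)$ for $c\ge0$, and $\xi(x,c)=c^2$ for $c<0$.

\begin{lemma}\label{le:sound}
If the machine does not halt, then for every law of $X^n$,
\[
\sum_{i,j}\Fc(c_{ij})\le n(\omega-\nu')+C\sum_{i,y,j,y'}\xi(x_{iy},c_{iy,jy'})+C\sum_{i,y}x_{iy}^2 .
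\]
\end{lemma}

\begin{IEEEproof}
Call the bit $X_i(a)$ \emph{typical} if its mean lies in $[0.99\rho,1.01\rho]$. For $i\ne j$, call $(i,j)$ \emph{linked} if $c_{ij}$ is within $0.01$ of a legal matrix $M_{ij}$, and both $X_i(a)$ and $X_j(b)$ are typical whenever $M_{ij}(a,b)=1$. Let $G_{ab}$ be the set of linked pairs with $M_{ij}(a,b)=1$. Say that $i\ne j$ \emph{clash} if a diagonal entry of $c_{ij}$ exceeds $\frac12$. Let $n_i$ be the number of indices that clash with $i$.

Apply Part 2 of Lemma~\ref{le:test} to each $c_{ij}$. The terms $\|c_-\|^2$ are covered by the sum of the $\xi$. So is each pair $i\neq j$ that is close to a legal matrix but not linked, since an atypical bit makes a $\xi$-term of $(i,j)$ or $(j,i)$ at least $1/C$. For each $i$, either $X_i(0)$ is typical and $c_{ii}(0,0)>\frac12$, or $\sum_yx_{iy}^2\ge1/C$. It therefore remains to show that
\begin{equation}\label{eq:count}
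\sum_{a\ne b}|G_{ab}|-4m^2\sum_in_i\le n\big(m(m-1)-\nu'\big).
\end{equation}

If $(i,j)\in G_{ab}$, then $\Pr\{X_i(a)\ne X_j(b)\}\le0.04\rho$. Two bits joined by at most three such links thus have covariance at least $0.87\rho-(1.01\rho)^2>\rho/2$. If these bits are $X_j(b)$ and $X_{j'}(b)$ with $j\ne j'$, then $j$ and $j'$ clash. In particular, for $(i,j)\in G_{ab}$, the out-degree and in-degree in $G_{ab}$ satisfy $d^+_i\le1+n_j$ and $d_j^-\le1+n_i$. Now
\[
\sum_{(i,j)\in G_{ab}}\Big(\frac{n_i}{d_i^+}+\frac{n_j}{d_j^-}\Big)\le2\sum_in_i,
\]
and each pair with $n_i+n_j>0$ contributes at least $\frac12$. Delete all such pairs. This removes at most $4\sum_in_i$ pairs from each $G_{ab}$. What remains of $G_{ab}$ is a partial injection that depends only on $\gamma_{ab}$. Moreover, $G_{bb'}\circ G_{ab}$ agrees with $G_{ab'}$ wherever both are defined.

Suppose that \eqref{eq:count} fails. Then each of these injections is undefined at fewer than $\nu'n$ points. Extend them to permutations $t_\gamma$ of $\{1,\dots,n\}$, one for each value $\gamma$ of $\gamma_{ab}$. Measure the distance between permutations by the fraction of points at which they differ. By \eqref{eq:tri}, $t_{(u,1)}t_{(v,1)}$ is within $3\nu'$ of $t_{(uv,2)}$. Write $\tau=t_{(\id,1)}$. Then $t_{(u,1)}t_{(v,1)}$ is within $6\nu'$ of $\tau t_{(uv,1)}$, and $t_{(u,1)}\tau$ is within $6\nu'$ of $\tau t_{(u,1)}$. Hence the permutations $\pi_w=\tau^{-1}t_{(w,1)}$ have $\pi_u\pi_v$ within $12\nu'$ of $\pi_{uv}$.

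Let each generator $g$ of $F$ act by $\pi_g$. By induction on length, each $w\in\Bc$ acts within $24|w|\nu'$ of $\pi_w$. So for all but fewer than $\nu n$ points $i$, and for all $w\in\Bc$, the injection for $(w,1)$ is defined at $i$ and $wi=\pi_wi$. For such $i$ and $j=\tau i$, the pair $(i,j)$ is linked, and $M_{ij}[(w,1)]=1$ exactly when $wi=i$. Since $M_{ij}$ is legal, $i$ is not rejected. This contradicts Proposition~\ref{pr:al}.
\end{IEEEproof}

\subsection{Poisson receivers}

We choose small positive rationals $\delta,\eta,s,\epsilon$, in this order, and put
\[
\theta=\eta\delta,\qquad\rho=\epsilon^2,\qquad\kappa=2\epsilon s\rho^2 .
\]
All the smallness conditions below are effective. The input alphabet $\Sc$ consists of the pairs $S=(X,W)$ in $\{0,1\}^m\times\{0,1\}^m$ with $X=0$ or $W=0$. Write $X_y=u_y^TX$ and $W_y=u_y^TW$. From now on, $J$ denotes information about the whole input.

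A \emph{Poisson channel} $V$ is a finite list of positive functions $\mu$ on $\Sc$. It outputs independent Poisson counts with means $\mu(S)$. We write $tV$ for the list scaled by $t$, and $V+V'$ for the concatenation of two lists. For a law $P$ on $\Sc$ put $d_V(P)=\sum_\mu\phi(\E_P\,\mu)$, where $\phi(t)=t\log t$.

We recall two standard filtering formulas; compare \cite{gsv}. Suppose that an observation $O$ includes a count of mean $t\mu(S_j)$ for each $j$, and let $\bar\mu_j=\E[\mu(S_j)|O]$. When $t$ grows by $dt$, a new count appears at $j$ with probability $\bar\mu_j\,dt$, and it multiplies the posterior by $\mu(S_j)/\bar\mu_j$. If no count appears, the posterior moves by the drift that keeps it a martingale. Write $f\langle x,c\rangle=f(x+c)-f(x)-cf'(x)$. If $f'$ is Lipschitz and $x=\E[G|O]$ for a function $G$ of $S^n$, we obtain
\begin{equation}\label{eq:filter}
\partial_t\,\E f(x)=\sum_j\E\Big[\bar\mu_j\,f\big\langle x,\Cov(G,\mu(S_j)|O)/\bar\mu_j\big\rangle\Big].
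\end{equation}
The same computation for the entropy of the posterior gives $\partial_tI(S^n;O)=\sum_j\E[\phi(\mu(S_j))-\phi(\bar\mu_j)]$. Hence, with $d=d_V-d_{V'}$,
\begin{equation}\label{eq:info}
J_{V_0+V}(U)-J_{V_0+V'}(U)=\sum_i\E\,d(P_{S_i|S_i})-\int_0^1\sum_i\E\,d\big(P_{S_i|U,\,V_0+tV+(1-t)V'}\big)\,dt,
\end{equation}
where $P_{S_i|S_i}$ is the point mass at $S_i$, and a channel in the conditioning stands for all its $n$ outputs. By \eqref{eq:info} and Jensen's inequality, $V\succeq V'$ whenever $d$ is convex.

Define three channels, each with one count for every $y$:
\[
Z:\ s(1-X_y+W_y/\theta),\qquad Z':\ s(1+X_y+W_y/\theta),\qquad L:\ \frac{4\kappa}{\theta^3\rho^2}(1+\theta X_y-W_y).
\]
For a law on $\Sc$, let $p_y$ and $x_y$ be as in \eqref{eq:xc}, and put $w_y=\E W_y/(\theta\rho)-\theta\sigma_y$. Note that $w_y\ge-\theta$. Up to affine functions of the law,
\[
\epsilon\,d_{Z'}=\kappa\sum_y\zeta_y\Big(\frac{x_y+w_y}2\Big),\qquad d_L=\kappa\sum_y\varphi_y(x_y-w_y),
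\]
where $\zeta_y(0)=\zeta_y'(0)=0$ and
\[
\zeta_y''(z)=\frac2{1+\rho(1+\theta)\sigma_y+2\rho z}\le2,\qquad \frac{z^2}\theta\le\varphi_y(z)\le\frac{4z^2}\theta .
\]
On laws under which $W$ is constant, $d_Z-d_{Z'}=s\sum_y\chi(p_y)$ up to an affine function. Here $\chi(p)=\phi(1-p)-\phi(1+p)+2p$, so that $\chi''(p)=2p/(1-p^2)$. Thus $Z\succeq Z'$ given $W$, and consequently
\begin{equation}\label{eq:ZW}
(Z,W)\succeq Z'.
\end{equation}

We need one more pair of channels. Put
\[
g_-(x)=\min(x+\theta,0)^2,\qquad g(x)=x^2-g_-(x),\qquad r_y(x)=h_y(-x-\theta).
\]
Then $g$ is convex, $0\le g\le x^2$ and $|r_y|\le Cg_-$. Define $\psi$ by $\psi(0)=\psi'(0)=0$, with $\psi''$ equal to $0$ below $-2\theta$, equal to $2$ above $-\theta$, and linear in between. Then $\psi\ge g$, and $\psi(x)\le4\theta|x|$ for $x\le0$. Let
\[
\Psi_y(x)=\big(\tfrac12+C_1\theta\big)x^2+\tfrac12\psi(x)-\eta\,r_y(x),
\]
where the constant $C_1$ is fixed in the next subsection. For small $\eta$ this function is convex. Its second derivative is continuous, and it equals a constant $a_0$ for $x\ge0$.

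We claim that there are Poisson channels $E_1,E_2$ with $d_{E_1}-d_{E_2}=\kappa\sum_y\tilde\Psi_y(x_y)$, up to an affine function, where
\begin{equation}\label{eq:Psi}
\tilde\Psi_y\text{ is convex},\qquad\Psi_y\le\tilde\Psi_y\le\Psi_y+\theta x^2 .
\end{equation}
In particular $E_1\succeq E_2$. The functions $1/(z+t)$ with rational $t>0$ span a dense subspace of $C_0[0,\infty)$, because their divided differences approximate all powers of $1/(z+1)$. So a search finds a finite sum $\sum_ja_j/(x+\sigma_y+t_j)$ within $\theta/2$ of $\Psi_y''-a_0$ on $[-\sigma_y,\infty)$. For each term, put a count of mean $|a_j|\kappa(X_y/\rho+t_j)$ into $E_1$ if $a_j>0$ and into $E_2$ if $a_j<0$. We call these counts \emph{sharp}. Also put into $E_1$ a count of mean $\kappa\rho^{-2}(a_0+\theta)b_0(b_0+X_y)$. It adds $(a_0+\theta)b_0/(b_0+p_y)$ to $\tilde\Psi_y''$, which is within $\theta/2$ of $a_0+\theta$ for large $b_0$. Then $0\le\tilde\Psi_y''-\Psi_y''\le2\theta$, and \eqref{eq:Psi} follows. The numbers $a_j,t_j,b_0$ do not depend on $s$ or $\epsilon$.

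For a function $\ell$ on $\Sc$ write $\langle\ell\rangle=\sum_i\E\,\ell(S_i)$. For a law of $S^n$ define
\begin{equation}\label{eq:Phi}
\Phi=J_{Z'L}(\emptyset)-(1+\epsilon)J_{Z'}(\emptyset)+(J_{ZL}-J_{Z'L})(W^n)+(J_{ZLE_1}-J_{ZLE_2})(W^n)+\langle\ell\rangle .
\end{equation}
Expand it by \eqref{eq:info}, and choose $\ell$ to cancel the point-mass terms and the affine parts. This $\ell$ is computable and does not depend on $n$ or on the law. The result is
\begin{equation}\label{eq:four}
\begin{split}
\frac\Phi\kappa=\int_0^1\sum_{i,y}\Big[&\E_{tZ'}\,\zeta_y\Big(\frac{x_{iy}+w_{iy}}2\Big)-\E_{Z'+tL}\,\varphi_y(x_{iy}-w_{iy})\\
&-\frac s\kappa\,\E_{W^n,\,tZ+(1-t)Z'+L}\,\chi(p_{iy})-\E_{W^n,\,Z+L+tE_1+(1-t)E_2}\,\tilde\Psi_y(x_{iy})\Big]dt .
\end{split}
\end{equation}
Here $\E_O$ indicates that $p_{iy},x_{iy},w_{iy}$ are computed from the posterior given $O$.

\subsection{Converse}

\begin{lemma}\label{le:upper}
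If the machine does not halt, then $\Phi\le n\kappa\eta s(\omega-\nu'+C\delta)$ for every $n$ and every law of $S^n$.
\end{lemma}

\begin{IEEEproof}
Let $\triangle_t=\{(\alpha,\beta):\alpha,\beta\ge0,\ \alpha+\beta\le t\}$. For $(\alpha,\beta)\in\triangle_1$, compute the quantities \eqref{eq:xc} from the posterior given $(W^n,\alpha Z+\beta Z')$. Abbreviate $c=c_{iy,jy'}$, and define the following functions of $(\alpha,\beta)$:
\[
H_f=\sum_{i,y}\E f_y(x_{iy}),\qquad q=s\sum\E\,c^2,\qquad e=s\sum\E\,p_{jy'}c^2,\qquad\Xi=s\sum\E\,\xi(x_{iy},c).
\]
The unmarked sums run over $i,y,j,y'$. Let $\Ec=\iint_{\triangle_1}e$. If $W_j\ne0$, then $X_j=0$ and $c=0$. So \eqref{eq:filter} gives
\begin{equation}\label{eq:der}
\begin{split}
\partial_\alpha H_f&=s\sum\E\,(1-p_{jy'})f_y\Big\langle x_{iy},\frac{-c}{1-p_{jy'}}\Big\rangle=s\sum\E f_y\langle x_{iy},-c\rangle+O(e),\\
\partial_\beta H_f&=s\sum\E\,(1+p_{jy'})f_y\Big\langle x_{iy},\frac{c}{1+p_{jy'}}\Big\rangle=s\sum\E f_y\langle x_{iy},c\rangle+O(e).
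\end{split}
\end{equation}
The implied constants depend only on $\sup|f_y''|$, since $p_{jy'}\le\frac12$. For $v=H_{x^2}$, the exact expressions give $\partial_\beta v\le q\le\partial_\alpha v$. Hence
\begin{equation}\label{eq:v}
v(\alpha,\beta)\le v(\alpha+\beta,0)\le\bar v:=v(1,0).
\end{equation}

\emph{Step 1: the four terms of \eqref{eq:four}.} For $w\ge-\theta$ we have $g_-(x)\le(x-w)^2$, and so
\[
\Big(\frac{x+w}2\Big)^2\le(1+\theta)x^2+\Big(1+\frac1\theta\Big)\frac{(x-w)^2}4\le g(x)+\theta x^2+\frac{(x-w)^2}\theta .
\]
By Jensen's inequality and \eqref{eq:v}, the first two terms together are at most $\mathsf R+\theta\bar v$, where $\mathsf R=\int_0^1H_g(0,t)\,dt$.

Since $\chi''(p)\ge2p$, we have $\chi\langle p,z\rangle\ge\frac23pz^2$ whenever $p$ and $p+z$ lie in $[0,\frac12]$. By \eqref{eq:filter} and the symmetry $c_{iy,jy'}=c_{jy',iy}$, both partial derivatives of $\sum_{i,y}\E\chi(p_{iy})$ are at least $\frac49\rho^2e$. Drop $L$ from the third term by Jensen's inequality, and integrate along the rays from the origin to $(t,1-t)$. This shows that the third term is at most $-2\Ec/(9\epsilon)$.

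In the fourth term, use \eqref{eq:Psi} and drop $L,E_1,E_2$. Altogether,
\begin{equation}\label{eq:step1}
\frac\Phi\kappa\le\mathsf R-\frac12\bar v-\frac12H_g(1,0)-(C_1-1)\theta\bar v-\frac{2\Ec}{9\epsilon}+\eta H_r(1,0).
\end{equation}

\emph{Step 2: exchanging $Z$ and $Z'$.} For all real $x$ and $c$,
\begin{align}
g\langle x,c\rangle-g\langle x,-c\rangle&\le c^2-\xi(x,c),\label{eq:g}\\
r_y\langle x,-c\rangle-r_y\langle x,c\rangle&\le h_y(c)+C\xi(x,c).\label{eq:r}
\end{align}
To check these, use $f\langle x,c\rangle-f\langle x,-c\rangle=\int_0^c(c-z)[f''(x+z)-f''(x-z)]\,dz$ for $c\ge0$. The function $g''$ jumps from $0$ to $2$ at $-\theta$. So the left side of \eqref{eq:g} is $c^2-2\int_0^{\min(c,|x+\theta|)}(c-z)\,dz$ for $c\ge0$, and it is nonpositive for $c<0$. This gives \eqref{eq:g}. If $c<0$ or $|x+\theta|\ge c$, then $\xi=c^2$, and \eqref{eq:r} follows from $|h_y''|\le C$. For $c\ge0$, the left side of \eqref{eq:r} equals $h_y(c)$ at $x=-\theta$, and it is Lipschitz in $x$ with constant $2c\int|h_y'''|$. This covers the remaining case.

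By \eqref{eq:der} and \eqref{eq:g}, $(\partial_\beta-\partial_\alpha)H_g\le q-\Xi+C_0e$ for an absolute constant $C_0$. Integrate this over $\triangle_t$, and do the same with $q\le\partial_\alpha v$. Using \eqref{eq:v}, we get
\[
\int_0^tH_g(0,z)\,dz\le H_g(1,0)+\iint_{\triangle_t}(q-\Xi)+C_0\Ec,\qquad
\iint_{\triangle_t}q\le v(t,0)-\int_0^tv(0,z)\,dz .
\]
Since $v=H_g+H_{g_-}$, these add up to
\begin{equation}\label{eq:master}
2\int_0^tH_g(0,z)\,dz+\int_0^tH_{g_-}(0,z)\,dz+\iint_{\triangle_t}\Xi\le v(t,0)+H_g(1,0)+C_0\Ec .
\end{equation}
Put $\mathsf D=\bar v+H_g(1,0)+C_0\Ec-2\mathsf R$. Apply \eqref{eq:master} at $t=1$, and then at $t\ge1-\delta$ with $H_g\le\bar v$. This yields
\begin{equation}\label{eq:defect}
\int_0^1H_{g_-}(0,z)\,dz+\iint_{\triangle_1}\Xi\le\mathsf D,\qquad \bar v-v(t,0)\le\mathsf D+2\delta\bar v\quad(1-\delta\le t\le1).
\end{equation}
In particular $\mathsf D\ge0$.

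\emph{Step 3: the term $H_r$.} The function $Cx^2-r_y$ is convex, so $H_r(1,0)\le H_r(t,0)+C(\bar v-v(t,0))$. Averaging over $t\in[1-\delta,1]$ gives
\[
H_r(1,0)\le C(\mathsf D+\delta\bar v)+\frac1\delta\int_{1-\delta}^1H_r(0,t)\,dt+\frac1\delta\iint_{\triangle_1\setminus\triangle_{1-\delta}}(\partial_\alpha-\partial_\beta)H_r .
\]
Here $H_r\le CH_{g_-}$. By \eqref{eq:der}, \eqref{eq:r} and Lemma~\ref{le:sound}, applied to each posterior,
\[
(\partial_\alpha-\partial_\beta)H_r\le sn(\omega-\nu')+C(\Xi+s\bar v+e).
\]
The strip has area $\delta-\delta^2/2$. So for $s\le\delta$, \eqref{eq:defect} gives
\[
H_r(1,0)\le sn(\omega-\nu'+C\delta)+C_2\delta\bar v+C_2(\mathsf D+\Ec)/\delta,
\]
where $C_2$ is computable from the machine and does not depend on $C_1$.

Substitute this into \eqref{eq:step1}, whose first three terms equal $(C_0\Ec-\mathsf D)/2$. Take $C_1=C_2+1$, $\eta\le\delta/(2C_2)$ and $\epsilon$ small. Then the coefficients of $\bar v$, $\mathsf D$ and $\Ec$ are all nonpositive, and the lemma follows.
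\end{IEEEproof}

\subsection{Achievability}

Let $P^*$ be the following law on $\Sc$. The entries of $W$ are independent Bernoulli$(\theta^2\rho)$. Given $W=0$, the entries of $X$ are independent Bernoulli$(\rho)$.

\begin{lemma}\label{le:lower}
If the machine halts, there are $n$ and a law of $S^n$ with all marginals equal to $P^*$ such that $\Phi\ge n\kappa\eta s(\omega-C\delta)$.
\end{lemma}

\begin{IEEEproof}
Let $\Omega$ be a finite $F$-set. Index the channel uses by $\Omega\times\mathbb Z_m$, on which $F\times\mathbb Z_m$ acts. Put $M_{ij}(a,b)=1$ if $\gamma_ai=\gamma_bj$, and $M_{ij}(a,b)=0$ otherwise. Each $M_{ij}$ has at most one $1$ in each row, and $M_{ii}$ is the identity matrix. For each $i$ and $a\ne b$, exactly one $j$ has $M_{ij}(a,b)=1$. Every nonzero $M_{ij}$ with $j\ne i$ is legal, unless $j=(\id,1)i$ and the first coordinate of $i$ is rejected. By Proposition~\ref{pr:al} we can therefore choose $\Omega$ so that
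\begin{equation}\label{eq:yes}
\sum_{i,j}\Fc(M_{ij})\ge n(\omega-\delta).
\end{equation}

For each $v\in\Omega\times\mathbb Z_m$ take independent bits $\mathsf x_v\sim\mathrm{Bernoulli}(\rho)$ and $\mathsf w_v\sim\mathrm{Bernoulli}(\theta^2\rho)$. Set
\[
W_i(a)=\mathsf w_{\gamma_ai},\qquad X_i(a)=\mathsf x_{\gamma_ai}\,1\{W_i=0\}.
\]
Each $S_i$ has law $P^*$, and each bit enters $m$ channel uses. In this proof, $O(\cdot)$ may depend on $\delta$ and $\eta$, and $o(1)$ refers to $\epsilon\to0$ with $\delta,\eta,s$ fixed. Every estimate involves a bounded number of channel uses, so it is effective and uniform in $\Omega$. This matters because the parameters must be chosen without knowing $\Omega$.

Condition on one of the observations in \eqref{eq:four} and on all bits except $\mathsf x_v$. The posterior probability of $\mathsf x_v=1$ is $\rho\mathcal L/(1-\rho+\rho\mathcal L)$, where $\mathcal L$ is the likelihood ratio of the counts at the $m$ uses that contain $\mathsf x_v$. Let $N$ be the total of these counts. Given the input, $N$ is Poisson with bounded mean. If all sharp counts at these uses are zero, then $\mathcal L\le e^{O(1+N)}$, whatever the other bits are.

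The third term of \eqref{eq:four} involves no sharp counts, so there $\E\,p_{iy}^3=O(\rho^3)$. Since $\chi(p)\le p^3$, that term is $O(n\rho/\epsilon)=n\,o(1)$.

For the other terms, let $N_{jy'}$ be the counts of $tZ'$, of $Z'$ or of $Z$, as the case may be, and take $t=1$ in the last two cases. Define
\[
\Lambda_v^\alpha=\prod_{(j,b):\,\gamma_bj=v}\ \prod_{y'}\big(1+\alpha u_{y'}(b)\big)^{N_{jy'}}e^{-ts\alpha u_{y'}(b)},\qquad
\pi_{iy}^\alpha=\sum_au_y(a)\,\frac{\Lambda^\alpha_{\gamma_ai}-1}\alpha .
\]
We claim that, up to errors that are $o(1)$ in $L^2$,
\begin{equation}\label{eq:L2}
x_{iy}=\pi_{iy}^1\ \text{ and }\ w_{iy}=\pi_{iy}^{1/\theta}\ \text{ in the first two terms},\qquad x_{iy}=-\pi_{iy}^{-1}\ \text{ in the fourth}.
\end{equation}
Let $v=\gamma_ai$. With probability $1-O(\epsilon)$, all other bits at the $m$ uses containing $\mathsf x_v$ are zero, and so are all counts of $L,E_1,E_2$ there. On this event $X_i(a)=\mathsf x_v$ and $\mathcal L=(1+O(\epsilon))\Lambda_v^{\pm1}$. Off this event, but with all sharp counts zero, the bound $\mathcal L\le e^{O(1+N)}$ and the Cauchy--Schwarz inequality give a contribution $o(1)$ to the second moment. A sharp count is nonzero with probability $O(\kappa)=O(\epsilon\rho^2)$. The ratio of posterior to prior is at most $1/\rho$, so this case also contributes $o(1)$. Thus the conditional mean of $X_i(a)/\rho$ is within $o(1)$ of $\Lambda_v^{\pm1}$ in $L^2$. Since $\Lambda_v^{\pm1}$ is a function of the observation, Jensen's inequality removes the conditioning on the other bits. The same argument applies to $\mathsf w_v$ with $\alpha=1/\theta$, where there are no sharp counts. This proves \eqref{eq:L2}.

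The functions $\zeta_y$, $z^2$ and $\Psi_y$ have bounded second derivatives. So, after applying the upper bounds on $\varphi_y$ and $\tilde\Psi_y$, we may substitute \eqref{eq:L2} into \eqref{eq:four} at a cost $n\,o(1)$. The $\pi_{iy}^\alpha$ have bounded moments, so we may then replace $\zeta_y(z)$ by $z^2$.

At most $m^2$ uses enter $\pi^\alpha_{iy}$. With probability $1-O(\rho)$ their inputs are all zero, and then the $N_{jy'}$ there are independent Poisson$(ts)$. If there is no count, $\pi_{iy}^\alpha=O(s)$. If there is a single count, at $(j,y')$, then $\pi_{iy}^\alpha=c^*+O(s)$, where $c^*=u_y^TM_{ij}u_{y'}$ does not depend on $\alpha$. Two or more counts contribute $O(s^2)$ to the second moment. Hence, if $f(0)=f'(0)=0$ and $f''$ is bounded,
\[
\E f(\pi^\alpha_{iy})=ts\sum_{j,y'}f(c^*)+O(s^2)+o(1),\qquad\E\big(\pi_{iy}^1-\pi_{iy}^{1/\theta}\big)^2=O(s^2)+o(1).
\]
It follows that
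\[
\frac\Phi\kappa\ge s\sum_{i,y,j,y'}\Big[\frac12(c^*)^2-\Psi_y(-c^*)-\theta(c^*)^2\Big]-n\big(O(s^2)+o(1)\big).
\]
For small $\theta$, Part 1 of Lemma~\ref{le:test} gives $r_y(-c^*)=h_y(c^*)$. At most $Cn$ of the $c^*$ are nonzero, so the sum is at least $\eta\sum_{i,j}\Fc(M_{ij})-Cn\theta$. Now use \eqref{eq:yes}, and take first $s$ and then $\epsilon$ small.
\end{IEEEproof}

We fix $\delta$ so that $C\delta\le\nu'/4$ in Lemmas~\ref{le:upper} and~\ref{le:lower}. Their bounds on $\Phi/n$ are then computable numbers that differ by at least $\kappa\eta s\nu'/2$.

\subsection{The broadcast channel}

We first make the channels finite. In \eqref{eq:Phi}, $Z$ occurs only given $W^n$, so we may append $W$ to it. By \eqref{eq:ZW} we then have $Z\succeq Z'$.

For a channel $V$, let $Q_V(P,q)=\sum_o(qV)(o)^2/(PV)(o)$, where $o$ runs over the outputs. This is minus the second derivative of $I(S;V)$ at the input law $P$ in the direction $q$. One has $V\succeq V'$ if and only if $Q_V\ge Q_{V'}$ \cite{vd,mp}. Let $Q_S$ be the form of the noiseless channel. By the Cauchy--Schwarz inequality,
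\[
(|q|V)(o)^2/(PV)(o)\le\sum_aq(a)^2V(o|a)/P(a).
\]
So, given a rational $\vartheta_0>0$, we can merge a tail of outputs of small probability, and round the entries to rationals with small relative error, while changing $Q_V$ by at most $\vartheta_0Q_S$. Do this for $Z,Z',L,E_1,E_2$.

To restore the two orderings, let $Z$ and $E_1$ output the input with probability $2\vartheta_0$, and let $Z'$ and $E_2$ output an erasure with that probability. In total, each $Q_V$ changes by $O(\vartheta_0)Q_S$, so each $I(S;V)$ changes by $O(\vartheta_0)H(S)$. By \eqref{eq:hyb}, $\Phi/n$ changes by $O(\vartheta_0\log|\Sc|)$. We may therefore assume that the five channels in \eqref{eq:Phi} are finite and rational, that $Z\succeq Z'$ and $E_1\succeq E_2$, and that the two bounds on $\Phi/n$ still differ by a computable positive amount.

Next we need a device that forces an auxiliary to reveal a given part $W$ of the input. Add an input $T\in\{1,\dots,N\}$. The \emph{slot channel} of $W$ outputs $G=(G_w)_{w\in\mathcal W}$, where $G_W=T$ and the other entries are independent and uniform. It carries at most $\log N$ nats per use. If $T$ is uniform and independent of the rest of the input, then so is $G$.

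\begin{lemma}\label{le:slot}
Given $\vartheta>0$ and $|\mathcal W|$, one can compute $N_0$ such that $H(W^n|U,G^n)\le\frac\vartheta3\big(J_G(U)+n\big)$ for all $N\ge N_0$, all $n$, and all joint laws of $U$ and the input.
\end{lemma}

\begin{IEEEproof}
By the chain rule it suffices to treat $n=1$ with $U$ constant. Let $I=I(W,T;G)$. Since $(W,G)$ determines $T$, we have $H(W,T)\le I+\log|\mathcal W|$. At most $\sqrt N$ pairs $(w,t)$ have probability at least $N^{-1/2}$. Guess any $w$ for which $(w,G_w)$ is such a pair. By Markov's inequality and a union bound, the probability of error satisfies
\[
P_e\le\frac{2(I+\log|\mathcal W|)}{\log N}+N^{-1/2}.
\]
Fano's inequality gives $H(W|G)\le\vartheta/6+C'P_e$, where $C'$ is computable from $\vartheta$ and $|\mathcal W|$. Now take $N$ large.
\end{IEEEproof}

Label the outputs of $E_2$ by a cyclic group $\mathcal K$. The input of the broadcast channel is $(S,K,T_1,T_2,T_3)$ with $K\in\mathcal K$. Let $G_3$ be the slot channel of $W$ with input $T_3$, and let $G_2$ be the slot channel of $K$ with input $T_2$. Let $G_1$ be the sum of $T_1$ and a noise variable in a cyclic group $\mathcal T$, where the law of the noise depends on $S$. With all component channels independent given the input, put
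\begin{align*}
Y_1&=(Z,L,G_3,G_2,E_1,K,G_1),&Y_2&=(Z,L,G_3,G_2,E_2+K),\\
Y_3&=(Z',L,G_3),&Y_4&=Z'.
\end{align*}
Here $E_2+K$ is the sum in $\mathcal K$. By \eqref{eq:flip}, $Y_1\succeq Y_2\succeq Y_3$, and $Y_4$ is a function of $Y_3$. For a small rational $\vartheta$ take
\[
\lambda=(1,\ 1+\vartheta,\ 1+2\vartheta,\ 1+\epsilon),
\]
and take $N$ large enough for Lemma~\ref{le:slot} to apply to both slot channels.

Let $q^*$ be the output law of $Z'$ under $P^*$. For $a\in\Sc$ define
\[
\ell_4(a)=D\big(Z'(\cdot|a)\,\|\,q^*\big),\quad\ell_2(a)=\log|\mathcal K|-H(E_2|S=a),\quad\ell_1(a)=\log|\mathcal T|-H(G_1|T_1,S=a).
\]
Choose $\mathcal T$, rational noise laws and a constant $c_0$ so that $\ell_1+\ell_2+\lambda_4\ell_4$ is within $\vartheta$ of $\ell+c_0$. Put $c_1=c_0+(\lambda_2+\lambda_3)\log N$.

The $n$-fold channel is less noisy by \eqref{eq:flip}. Superposition coding over it, together with Fano's inequality, gives $\mathcal C_\lambda=\sup\mathcal V/n$, where
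\[
\mathcal V=\lambda_4\big[J_4(\emptyset)-J_4(U_4)\big]+\lambda_3J_3(U_4)+\lambda_2(J_2-J_3)(U_3)+(J_1-J_2)(U_2)-\vartheta J_3(U_3)-\vartheta J_2(U_2).
\]
The supremum is over $n$, the input law, and auxiliaries such that $U_l$ contains $U_{l+1}$. We claim that
\begin{equation}\label{eq:levels}
\begin{split}
J_4(\emptyset)&\le\langle\ell_4\rangle,\\
J_3(U_4)&\le n\log N+J_{Z'L}(U_4),\\
(J_2-J_3)(U_3)&\le n\log N+\langle\ell_2\rangle+(J_{ZL}-J_{Z'L})(U_4,W^n)+H_3,\\
(J_1-J_2)(U_2)&\le\langle\ell_1\rangle+(J_{ZLE_1}-J_{ZLE_2})(U_4,W^n)+H_3+H_2,
\end{split}
\end{equation}
where $H_3=H(W^n|U_3,G_3^n)$ and $H_2=H(K^n|U_2,G_2^n)$.

The first two bounds are immediate. In the third, the outputs $G_2$ and $E_2+K$ contribute at most $n\log N+\langle\ell_2\rangle$. What is left is $(J_{ZL}-J_{Z'L})(U_3,G_3^n)$. Adding $W^n$ to the conditioning lowers this by at most $H_3$. Reducing the conditioning to $(U_4,W^n)$ can then only raise it, because $(Z,L)\succeq(Z',L)$. In the fourth bound, $G_1$ contributes at most $\langle\ell_1\rangle$. What is left is a difference conditioned on $(U_2,G_2^n,G_3^n)$. Adding $(W^n,K^n)$ to the conditioning lowers it by at most $H_3+H_2$ and turns it into $J_{ZLE_1}-J_{ZLE_2}$. We then reduce the conditioning as before.

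By Lemma~\ref{le:slot}, $(1+\lambda_2)H_3+H_2\le\vartheta J_3(U_3)+\vartheta J_2(U_2)+2\vartheta n$. Comparing \eqref{eq:levels} with \eqref{eq:Phi}, we obtain
\begin{equation}\label{eq:final}
\mathcal V\le nc_1+\E\,\Phi(P_{S^n|U_4})+O(\vartheta n),
\end{equation}
where the implied constant depends only on $|\Sc|$ and $|\mathcal K|$.

In the other direction, take any law of a block of inputs $S$ whose marginals all equal $P^*$. Concatenate many independent copies, permute the coordinates uniformly at random, and let $U_4$ be the permutation. Let $K^n,T_1^n,T_2^n,T_3^n$ be uniform and independent of everything else. Set
\[
U_3=(U_4,W^n,T_3^n),\qquad U_2=(U_3,K^n,T_2^n).
\]
The sequence $Y_4^n$ is exchangeable, and its type tends to $q^*$ in probability. Hence $H(Y_4^n)=nH(q^*)-o(n)$, and the first bound in \eqref{eq:levels} is tight up to $o(n)$. The other three hold with equality, with $H_2=H_3=0$. Also $J_3(U_3)$ and $J_2(U_2)$ are at most $n\log|\Sc|$. So \eqref{eq:final} is tight up to $O(\vartheta n)+o(n)$. Moreover, given $U_4$, the value of $\Phi$ per channel use is that of the chosen block.

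Thus, up to $O(\vartheta)$, the number $\mathcal C_\lambda-c_1$ is at most the bound on $\Phi/n$ from Lemma~\ref{le:upper} if the machine does not halt. It is at least the bound from Lemma~\ref{le:lower} if the machine halts. Take $\vartheta$ small compared with the gap between these computable bounds, and choose rationals $a<b$ in the resulting gap for $\mathcal C_\lambda$. This proves Theorem~\ref{th:unc}. \hfill$\blacksquare$

\section{Conclusion}

Superposition coding achieves the capacity region of every less noisy broadcast channel with two degraded chains, and more generally of every doubly interleavable channel. With three chains the region is uncomputable, already for four receivers. These results decide every assumption of degradedness between consecutive receivers. We have not classified assumptions on arbitrary pairs, where one case remains even for $k=4$ (Remark~\ref{re:four}). The alphabets in Theorem~\ref{th:unc} grow with the machine, so that theorem says nothing about a fixed input alphabet such as the binary one.

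\end{document}
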